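# A 5/3-Approximation for Metric Freight Car Dispatching

Claude

*Autonomous unpublished manuscript*

**Abstract**

Empty freight cars must be sent to demands at minimum cost, and some demands accept two small cars in place of one large car. Engels and Schrader gave a 4-approximation, assuming the triangle inequality and a timetable that permits certain redispositions. We give a 5/3-approximation for instances in which a small car can be redisposed along the connections of small cars and along those of large cars, at no more than the cost of these connections. This includes all instances with metric costs in which every car is in time. If redisposition is possible only along connections of large cars, which is the property behind the 4-approximation, we obtain the ratio 3 and show that every constant ratio below 2 is NP-hard. If it is possible only along connections of small cars, we obtain the ratio 2 and show that this is optimal unless P = NP.

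*Keywords:* transportation, dispatching, $b$-matching, complexity, approximation

## 1. Introduction

A cargo railway has to move its empty cars to the customers who will load them next. When every car counts the same towards an order, this is a transportation problem. When two small cars may replace one large car, the problem is NP-hard, as Engels and Schrader showed [4, 5]. For the substitution rules of their application at DB Schenker, they round a half-integral LP solution and redirect the surplus cars. With the triangle inequality and a timetable that allows these redispositions, this gives a 4-approximation [4, Theorem 10]. We know of no better bound in the literature.

The rest of this section fixes the notation and states the results. Section 2 proves the lower bounds. Section 3 develops a non-bipartite matching model, and Section 4 derives the algorithms. These two sections can be read without Section 2. Section 5 lists what remains open.

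We use the substitution rules $\mathcal S|xyz$ of [4, Section 4]. A *supply* $i$ consists of $n_i$ cars, which are all *small* (type $t_x$, size 1) or all *large* (type $t_y$, size 2). A *demand* $j$ for $n_j$ cars has one of three types:

- type $t_x$ accepts small cars and has capacity $u_j=n_j$;
- type $t_y$ accepts large cars and has capacity $u_j=2n_j$;
- type $t_z$ accepts both and has capacity $u_j=2n_j$.

Sending one car from $i$ to $j$ costs $r_{ij}\ge0$. We put $r_{ij}=\infty$ if $j$ does not accept the car or the car is not in time for $j$. A *feasible dispatching* $\mathcal D$ sends every car to a demand at finite cost, such that the total size received by each demand $j$ is at most $u_j$. Its cost is $c(\mathcal D)=c_x(\mathcal D)+c_y(\mathcal D)$, where the two terms account for the small and the large cars. We write $\mathcal D^*$ for an optimal dispatching. All numbers are encoded in binary.

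Let $\lambda_x$ be the shortest path distance in the undirected bipartite graph of small supplies and demands with edge lengths $r_{ij}$. Define $\lambda_y$ in the same way with the large supplies. We consider two redisposition conditions:

**(X)** $r_{ij'}\le r_{ij}+\lambda_x(j,j')$ for all small supplies $i$ and all demands $j,j'$ of type $t_x$ or $t_z$.

**(Y)** $r_{ij'}\le r_{ij}+\lambda_y(j,j')$ for all small supplies $i$ and all demands $j,j'$ of type $t_z$.

The 4-approximation redirects a small car along a path of large-car dispositions and charges it to the length of that path. Condition (Y) is this assumption, stated for all such paths. We call an instance *metric* if the costs are distances between locations in a metric space and every supply is in time for every demand. Metric instances satisfy both conditions. Our results are as follows.

| Assumption | Ratio achieved | NP-hard ratio |
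|---|---|---|
| (X) and (Y) | $5/3$ (Theorem 12) | $1+\varepsilon_0$ for some $\varepsilon_0>0$ (Theorem 6) |
| (X) | $2$ (Theorem 10) | $2-\varepsilon$ for all $\varepsilon>0$ (Theorem 3) |
| (Y) | $3$ (Theorem 11) | $2-\varepsilon$ for all $\varepsilon>0$ (Theorem 5) |

In particular, neither condition can be dropped from the 5/3-approximation unless P = NP.

Taking the better of a matching solution and a transportation solution is an idea from the two-to-one assignment algorithm of Goossens et al. [8] and the car-sharing algorithms of Luo and Spieksma [10]. The latter also bound the cost of a pair by averaging over two assignments, as we do in Lemma 9. Their matching algorithms first pair all items and then assign the pairs. In our problem, which small cars should be paired depends on the spare capacity and on the destinations of the large cars. We therefore make these decisions together in one matching problem.

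## 2. Complexity of Approximate Dispatching

Both lower bounds of $2-\varepsilon$ come from one network construction. For a satisfiable formula, the network has a flow that fills every marked node it uses. For an unsatisfiable formula, every flow is spread thinly.

A *game* is a bipartite multigraph together with a label set and, for each edge, a set of admissible label pairs. Its *value* is the largest fraction of edges that a labeling of the vertices can satisfy. A *$\gamma$-expander* is a $d$-regular bipartite multigraph, with $N$ vertices on each side, whose biadjacency matrix has all singular values but the first at most $\gamma d$. By the expander mixing lemma, the number of edges between sets $A$ and $B$ on opposite sides is at most

$$d\left(|A||B|/N+\gamma\sqrt{|A||B|}\right).\tag{1}$$

We use two known results for fixed $\gamma>0$.

- A $\gamma$-expander $Z_N$, whose degree depends only on $\gamma$, can be constructed for every $N$ in time polynomial in $N$ [2].
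- A Boolean formula $\alpha$ can be mapped in polynomial time to a biregular game whose degrees and label set depend only on $\gamma$. The value is 1 if $\alpha$ is satisfiable and at most $\gamma$ otherwise [1, 7, 13].

The next lemma combines them by the concatenation used in fortification [11].

**Lemma 1.** *The graph of the game above can be taken to be a $\gamma$-expander.*

**Proof:** Let the sides $V,V'$ have degrees $d_1,d_2$. Replace each vertex of $V$ by $d_1$ copies and each vertex of $V'$ by $d_2$ copies, and repeat each edge between all copies of its ends. Now the graph is regular and both sides have the same size $N$.

Next, join a new side $V_0$ to $V$ by $Z_N$. The final game has sides $V_0,V'$ and one edge for each path $v_0,v,v'$. A label of $v_0$ lists one old label for each expander edge at $v_0$. A path is satisfied if the label listed for its first edge and the label of $v'$ satisfy its second edge. The new biadjacency matrix is the product of the two regular ones, so it defines a $\gamma$-expander.

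Both steps preserve value 1. Neither step increases the value: choosing a random copy of each vertex, or a random expander edge at each $v\in V$, turns a new labeling into an old one that satisfies the same fraction in expectation. □

A *layered network* of width $U$ and depth $T$ is an acyclic digraph with node capacities, $U$ *entries* without incoming arcs, $U$ *exits* without outgoing arcs, and some *marked* nodes. Entries, exits and marked nodes have capacity 1. Entries, exits and neighbors of marked nodes are unmarked. Every node has a level, which is 0 for entries and $T$ for exits. An arc raises the level by one if it leaves a marked node, and preserves it otherwise.

A *flow* $f$ is a nonnegative weighting of entry–exit paths that respects the capacities. Its total weight is $|f|$, and the *load* of a node is the weight passing through it. The loads of the marked nodes sum to $T|f|$. Let $b_\theta(f)$ be the part of this sum that comes from loads greater than $\theta$.

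One step of the following recursion resembles the known hardness construction for fixed-cost flows [6].

**Lemma 2.** *Fix $0<\theta\le1$ and an integer $J\ge0$, and put $T=2^J$ and $\sigma=(3/4)^J$. There are integer constants $C,M$ and a polynomial-time map from formulas $\alpha$ to layered networks of depth $T$ and some width $U$, with the marked nodes partitioned into $UT$ groups, such that:*

*(i) All capacities are multiples of $1/M$. Each node is reachable from at most $C$ entries and reaches at most $C$ exits.*

*(ii) If $\alpha$ is satisfiable, some flow of value $U$ gives load 1 to one node of each group and load 0 to all other marked nodes. Its arc values are multiples of $1/M$.*

*(iii) If $\alpha$ is unsatisfiable, every flow $f$ has $b_\theta(f)\le\sigma T|f|$.*

**Proof:** We use induction on $J$, for all $\theta$ at once. For $J=0$, take a path consisting of an entry, a marked node and an exit.

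For the step to $J+1$, let $\mathcal N$ be the network for $J$ and $\theta/2$, with parameters $U,T,\sigma,C,M$. Number its entries and its exits by $[U]=\{1,\dots,U\}$. Put

$$\tau=\frac{\theta}{5C},\qquad K=\frac C\tau,\qquad \gamma=\left(\frac{\tau}{10K^3}\right)^2 .$$

Take the game of Lemma 1 for $\alpha$ and $\gamma$, with sides $V,V'$. Let $H$ be its tensor product with $Z_U$. Thus each game edge $vv'$ and each edge $ss'$ of $Z_U$ give an edge between $(v,s)$ and $(v',s')$, with the admissible pairs of $vv'$. The graph $H$ is a $\gamma$-expander of constant degree $d$ with $N=|V|U$ vertices per side. Its edges are partitioned into copies of the game, so its value is at most $\gamma$ if $\alpha$ is unsatisfiable.

The new network has entries $V\times[U]$, exits $V'\times[U]$, and the following parts.

- For each $v\in V$ and label $\ell$, there is a *left copy* $\mathcal N_{v,\ell}$ of $\mathcal N$. The new entry $(v,s)$ has an arc to entry $s$ of this copy.
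- For each $v'\in V'$ and label $\ell'$, there is a *right copy* $\mathcal N_{v',\ell'}$. Exit $s'$ of this copy has an arc to the new exit $(v',s')$.
- For each edge of $H$ between $(v,s)$ and $(v',s')$ and each admissible pair $(\ell,\ell')$, there is a *connector* node of capacity $1/d$. It leads from exit $s$ of $\mathcal N_{v,\ell}$ to entry $s'$ of $\mathcal N_{v',\ell'}$.

For each vertex of $V\cup V'$ and each old group, the copies of that group over all labels form a new group. The network has polynomial size, width $N$, depth $2T$ and $2NT$ groups. Property (i) holds with the constants $C^2d$ and $Md$. For (ii), take a satisfying labeling of the game. Use the flow from the induction hypothesis in every copy it selects, and send $1/d$ through every connector between selected copies.

For (iii), let $\alpha$ be unsatisfiable and let $f$ be a flow. Call an exit of a left copy, or an entry of a right copy, *heavy* if its load exceeds $\tau$. Let $w$ be the weight of the paths that use both a heavy exit and a heavy entry. We first show that $w\le|f|/5$.

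Give $(v,s)$ the list of labels $\ell$ for which exit $s$ of $\mathcal N_{v,\ell}$ is heavy. For all $\ell$, these exits are fed by the same set of at most $C$ new entries. Hence the list has at most $K$ members. Define lists on the right side symmetrically. On each side, at most $|f|/\tau$ lists are nonempty.

Let $m$ be the number of edges of $H$ that have an admissible pair in the lists of their ends. Choosing labels at random from the lists shows that $m\le K^2\gamma dN$. By (1) and the inequality $\min\{a,b+c\}\le\sqrt{ab}+c$ for $a,b,c\ge0$,

$$\frac md\le\min\left\{K^2\gamma N,\ \frac{|f|^2}{\tau^2N}+\frac{\gamma|f|}\tau\right\}\le\frac{(K\sqrt\gamma+\gamma)|f|}{\tau}.$$

The paths counted by $w$ use at most $K^2m$ connectors. Therefore

$$w\le K^2m/d\le2K^3\sqrt\gamma\,|f|/\tau=|f|/5.$$

Now let $g$ be the flow induced in one left copy, and let $g'$ consist of its paths that end in heavy exits. The other paths put at most $C\tau=\theta/5$ on any node. So a node with $g$-load above $\theta$ keeps at least $4/5$ of that load under $g'$. By induction,

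$$b_\theta(g)\le\tfrac54\,b_{\theta/2}(g')\le\tfrac54\,\sigma T|g'|.$$

The same holds in a right copy, with heavy entries in place of heavy exits. The values $|g'|$ of all copies sum to at most $|f|+w$. Hence

$$b_\theta(f)\le\tfrac54\,\sigma T\cdot\tfrac65|f|=\tfrac34\,\sigma\cdot2T\,|f|.\qquad\square$$

To turn a network into a dispatching instance, we represent a node of integer capacity $\kappa$ by a *relay*. This is a supply of $\kappa$ cars together with a demand for $\kappa$ cars of the same type. An entry gets only the supply, and an exit only the demand. The cars of a relay are in time for its own demand and for those of its successor relays.

In both reductions below, the total size of the cars equals the total capacity. Thus a feasible dispatching fills every demand. In particular, an inner relay sends on exactly as many cars as it receives from other nodes, and this number is at most $\kappa$.

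**Theorem 3.** *For every $\varepsilon>0$, it is NP-hard to approximate the dispatching problem within $2-\varepsilon$ on instances satisfying (X).*

**Proof:** Take the network of Lemma 2, an integer $h\ge1$ and a multiple $Q$ of $M$. Multiply all capacities by $Q$ and make each unmarked node a relay of large cars.

Replace each marked node $u$ by a *track*, which is a path $a_1,b_1,\dots,a_Q,b_Q$ with edges of length 1. Each of these points has a demand for one car of type $t_z$. Two small cars stand at each $a_s$, and one large car stands at each $b_s$. The cars of the predecessors of $u$ are in time for all points $a_s$. The large car at $b_s$ is in time for $b_s$ and for the successors of $u$. All permitted moves of large cars cost 0.

For each group, add a point $p$ with a demand for one small car and a point $q$ with one small car. Join $p$ to the first point and $q$ to the last point of every track in the group, by edges of length $h$. Small cars may move freely in the resulting graph and pay the distance. Hence (X) holds.

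Suppose $\alpha$ is satisfiable. Move the large cars according to $Q$ times the flow in (ii). In each group, one track receives large cars at all $a_s$ and loses them at all $b_s$. On this track each $a_s$ sends one small car to each of its two neighbors, and $q$ sends its car to $b_Q$. The total cost is at most $(2Q+2h)UT$.

Suppose $\alpha$ is unsatisfiable. We claim that every feasible dispatching has cost

$$c\ge2QUT\,(2-2T/h-\theta-\sigma).\tag{2}$$

We may assume $c\le4QUT$. Let $A_u$ and $B_u$ be the numbers of large cars that enter and leave track $u$. Route the small cars along shortest paths and consider their net flow. It has net outflow 2 at each $a_s$ that receives a large car, and net inflow 2 at each $b_s$ that loses one. It is conserved at all other track points.

Consequently, all edges of a track, including its two end edges, carry flow of the same parity. Since $p$ has net inflow 1, each group has a track with odd flow. Select one such track per group. A selected track contributes at least $2Q$ to $c$. Any other track $u$, with its end edges, contributes at least $2A_u$, because no edge is incident with two of the points $a_s$. Thus

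$$c\ge2QUT+2\sum_{u\text{ not selected}}A_u.\tag{3}$$

The two end edges of track $u$ together carry at least $2|A_u-B_u|$ cars. So $\sum_u|A_u-B_u|\le c/(2h)\le2QUT/h$. Decompose the movement of large cars between the nodes of the network into unit paths. Of the $QU$ paths that start at entries, at most $2QUT/h$ fail to reach an exit. Giving the others weight $1/Q$, we obtain a flow $f$ with $|f|\ge U(1-2T/h)$ and load at most $A_u/Q$ at each marked node $u$.

The $UT$ selected nodes have total load at most $\theta UT+b_\theta(f)\le(\theta+\sigma)UT$. Hence the sum in (3) is at least $QUT(1-2T/h-\theta-\sigma)$, which proves (2).

Choose $\theta$ and $\sigma$ small, then $h$ large compared with $T$, and finally $Q$ large compared with $h$. The ratio between the two cases then exceeds $2-\varepsilon$. □

For condition (Y) we need a different replacement for the marked nodes. A *mixer* with an even number $Q$ of lanes and $k$ stages has nodes $(t,a)$ of capacity 1, for $0\le t\le k$ and $a\in[Q]$. Each stage $t\ge1$ has a perfect matching of $[Q]$. Each matched pair $\{a,a'\}$ has a *switch* node of capacity 2, with arcs from $(t-1,a)$ and $(t-1,a')$ and arcs to $(t,a)$ and $(t,a')$. Given paths through the mixer that respect the capacities, a switch is *shared* if two of them use it.

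**Lemma 4.** *Let $k\ge2$ and $\theta=4^{-k}/33$. For every even $Q$, there is a mixer in which any $F\le\theta Q$ paths that respect the capacities share at most $2F$ switches.*

**Proof:** Choose the matchings independently and uniformly, and fix $F\ge1$. Given the matchings, the occupied lanes are determined by the initial set of lanes and by $F$ bits per stage. The bits say, in lane order, which paths change lanes at an unshared switch. There are at most $(eQ/F)^F2^{kF}$ such descriptions.

Fix one description. In each stage, reveal the partners of the occupied lanes one at a time, skipping lanes whose partner is already known. This takes at most $kF$ trials in all. Conditioned on the past, a trial finds an occupied partner with probability at most $F/(Q-2F)\le2F/Q$. Hence $2F$ or more switches are shared with probability at most $2^{kF}(2F/Q)^{2F}$.

Over all descriptions, the failure probability is at most $(4e\cdot4^kF/Q)^F\le3^{-F}$. The sum over $F\ge1$ is less than 1. □

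**Theorem 5.** *For every $\varepsilon>0$, it is NP-hard to approximate the dispatching problem within $2-\varepsilon$ on instances satisfying (Y). This holds even if all locations lie at two sites and every finite cost is the distance traveled.*

**Proof:** Fix $k\ge2$, and take $\theta$ from Lemma 4 and the network from Lemma 2. Multiply all capacities by $Q=2M$. Replace each marked node by the mixer of Lemma 4, joining its predecessors to all nodes $(0,a)$ and all nodes $(k,a)$ to its successors. The mixer has constant size, so it can be found by exhaustive search.

The two sites are at distance 1. Because the network is layered, we can assign its nodes to sites such that an arc changes site exactly when it leaves a switch. Every node other than a switch becomes a relay of small cars at its site.

A switch gets two demands, each for one car of type $t_z$: a *near* demand at its own site and a *far* demand at the other site. It also gets one large car at its own site and two small cars at the other site. All three cars are in time for both demands, as are the cars of its predecessors. Its two small cars are also in time for its successors. No other connections are added. Such a timetable exists because each supply and demand can be given its own location within a site.

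Two distinct demands have finite $\lambda_y$-distance only if they belong to the same switch, and then the distance is 1. A small car is in time for both or for neither. Thus (Y) holds.

If $\alpha$ is satisfiable, move the small cars according to $Q$ times the flow in (ii). Each mixer is then full or unused. At a used switch, the two arriving cars take the near demand, and the large car moves to the far demand at cost 1. All other moves are free, so the total cost is $kQUT/2$.

Conversely, a feasible dispatching yields $QU$ entry–exit paths that respect the capacities. Every switch on one of these paths causes cost at least 1, since either its large car or an arriving small car must go to its far demand. If $\alpha$ is unsatisfiable, then by Lemma 4 the mixers with at most $\theta Q$ paths contain at most $2QUT$ shared switches in total. By (iii), the other mixers contain at most $\frac k2\sigma QUT$. Hence the number of used switches, and so the cost, is at least

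$$kQUT\,(1-2/k-\sigma/2).$$

The ratio between the two cases is at least $2-4/k-\sigma$. This exceeds $2-\varepsilon$ for large $k$ and $J$. □

Even metric instances have no approximation scheme unless P = NP. To show this, we adapt a gadget of Lenstra, Shmoys and Tardos [9].

**Theorem 6.** *For some $\varepsilon_0>0$, it is NP-hard to approximate metric instances within $1+\varepsilon_0$.*

**Proof:** Consider three-dimensional matching with three classes of $q$ elements, each element lying in one to three triples. For some $\delta>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has size at most $(1-\delta)q$ [12].

Give each triple a demand for one car of type $t_z$. Give each element of the first two classes one small car. Give each element $v$ of the third class $\deg(v)-1$ large cars. Let the distance be 1 between an element and a triple containing it, and 2 between all other distinct points. This is a metric, and there are at most $4q$ cars. The cost of a dispatching is the number of cars plus the number $m$ of *misplaced* cars, those that travel distance 2. A perfect matching gives $m=0$.

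In any feasible dispatching, exactly $q$ triples hold two small cars. Discard those that hold a misplaced car. The rest are disjoint in the first two classes. If $m_v$ large cars of $v$ are misplaced, at most $1+m_v$ of the remaining triples contain $v$. Keeping at most one for each $v$ leaves a matching of size at least $q-m$. So the gap is at least $1+\delta/4$. □

## 3. Matching Model

Throughout this section we assume (X). A shortest path from a small supply $i$ to a demand $j$ starts with some edge $ij_0$, so its length is $r_{ij_0}+\lambda_x(j_0,j)\ge r_{ij}$. Therefore

$$r_{ij}=\lambda_x(i,j)\qquad\text{for all small supplies }i\text{ and all demands }j.\tag{4}$$

We first make all capacities even. From an instance $I$, construct $I^+$ as follows. For each demand $j$ of type $t_x$, raise the capacity to $2n_j$ and add a supply of $n_j$ small *dummy* cars located at $j$. Sending one of them to a demand $j'$ costs $\lambda_x(j,j')$. We extend $\lambda_x$ by identifying the new supply with $j$, so (4) remains true.

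In $I^+$, every demand $j$ can be viewed as $n_j$ *slots*. A slot holds one large car or up to two small cars, provided their costs are finite.

**Lemma 7.** *A feasible dispatching of $I$ extends to $I^+$ with the same values of $c_x$ and $c_y$. A feasible dispatching of $I^+$ can be turned in polynomial time into one of $I$ of no greater cost.*

**Proof:** For the first claim, leave each dummy car where it is.

For the second, keep the dispositions of the large cars. View the moves of the small cars as an integral flow, in which a dummy car goes from one demand node to another. The net inflow at a demand $j$ of type $t_x$ is at most $2n_j-n_j=n_j$. At a demand of type $t_z$, it is at most the capacity left by the large cars.

Decompose the flow into cycles and paths, each path leading from a node with net outflow to a node with net inflow. Exactly $n_i$ units start at each real small supply $i$. Send the real cars directly to the ends of their paths. This respects the capacities of $I$, and by (4) no car pays more than the length of its path. A decomposition with integer multiplicities can be found in polynomial time. □

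We now define a weighted graph $G(I^+)$. It has a node for each demand, a node for each large supply, and two nodes $i',i''$ for each small supply $i$, including the dummy supplies. Its edges are the following, whenever the weight is finite:

- $ij$ of weight $r_{ij}/2$, for a large supply $i$ and a demand $j$;
- $i'j$ and $i''j$, each of weight $r_{ij}$, for a small supply $i$ and a demand $j$;
- $i''k''$ of weight $\lambda_x(i,k)$, for small supplies $i,k$. For $i=k$ this is a loop, which counts twice in the degree.

A *plan* gives each edge a nonnegative integer multiplicity. The degree must be exactly $n_i$ at $i'$ and at $i''$, exactly $2n_i$ at a large supply $i$, and at most $2n_j$ at a demand $j$.

Finding a plan of minimum weight is a $b$-matching problem. After adding slack variables, it has the form $\min\{w^\top z: Az=b,\ z\ge0\text{ integral}\}$, where $A$ is integral and the absolute values in each column sum to at most 2. Such programs can be solved in time polynomial in their binary encoding [3], [14, Chapter 36].

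**Lemma 8.** *Every feasible dispatching $\mathcal D$ of $I^+$ yields a plan of weight at most $2c_x(\mathcal D)+c_y(\mathcal D)$.*

**Proof:** Pack the cars at each demand $j$ into its slots, and treat each used slot as follows.

- For a large car from $i$, take two copies of $ij$. Their weight is $r_{ij}$.
- For a single small car from $i$, take $i'j$ and $i''j$. Their weight is $2r_{ij}$.
- For two small cars from $i$ and $k$, take $i'j$, $k'j$ and $i''k''$. Their weight is $r_{ij}+r_{kj}+\lambda_x(i,k)\le2(r_{ij}+r_{kj})$.

All supply nodes get the required degrees, and each used slot adds 2 to the degree of $j$. □

**Lemma 9.** *From a plan of weight $W$, a feasible dispatching of $I^+$ of cost at most $W$ can be computed in polynomial time.*

**Proof:** Give each large car two of the edge copies at its supply. Give each small car of supply $i$ one edge end at $i'$ and one at $i''$. Two small cars that hold the ends of the same edge copy form a *bundle*. Every other car is a bundle by itself. Each bundle fits in one slot.

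Each bundle owns exactly two edge copies that lead to demands, say to $j$ and $j'$, possibly equal. Send half of the bundle to each. A demand $j$ then receives at most $n_j$ bundles, since its degree is at most $2n_j$.

A bundle of one car from $i$ pays $(r_{ij}+r_{ij'})/2$, which is at most the weight of its edges. A bundle of two cars owns edges $i'j$, $k'j'$ and $i''k''$. By (4), we have $r_{kj}\le r_{ij}+\lambda_x(i,k)$ and $r_{ij'}\le r_{kj'}+\lambda_x(i,k)$. So this bundle pays

$$\tfrac12(r_{ij}+r_{kj})+\tfrac12(r_{ij'}+r_{kj'})\le r_{ij}+r_{kj'}+\lambda_x(i,k),$$

and the right side is the weight of its edges.

We have found a fractional solution of cost at most $W$ to the transportation problem that assigns bundles to demands with capacities $n_j$. This problem has an integral optimum, which is the required dispatching.

For the running time, treat bundles with the same composition as one supply. There are only quadratically many kinds of bundles. Their numbers are given by the large supplies and by the edge multiplicities at the nodes $i''$, so individual cars need not be listed. □

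## 4. Approximate Dispatchings under the Redisposition Conditions

In this section, $I$ is a feasible instance with optimal dispatching $\mathcal D^*$. All algorithms are deterministic.

**Theorem 10.** *Under (X), a feasible dispatching of cost at most $2c_x(\mathcal D^*)+c_y(\mathcal D^*)$ can be computed in polynomial time. In particular, it is a 2-approximation.*

**Proof:** By Lemmas 7 and 8, a minimum-weight plan has weight at most $2c_x(\mathcal D^*)+c_y(\mathcal D^*)$. Apply Lemma 9 to it, and remove the dummy cars by Lemma 7. □

This theorem places no restriction on the costs or the timetable of the large cars. By Theorem 3, its ratio is the best possible constant unless P = NP.

Our second algorithm puts the whole loss on the large cars. It uses the path and cycle rounding and the redisposition step of Engels and Schrader [4]. The change is that the possible cost of redisposition enters the objective before the relaxation is solved. Consider the transportation problem

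$$\begin{aligned}
\min\quad&\sum_{i\text{ small}}\sum_j r_{ij}g_{ij}+\frac32\sum_{i\text{ large}}\sum_j r_{ij}g_{ij}\\
\text{s.t.}\quad&\sum_jg_{ij}=n_i\quad(i\text{ small}),\qquad\sum_jg_{ij}=2n_i\quad(i\text{ large}),\\
&\sum_ig_{ij}\le u_j\quad(\text{all }j),\qquad g\ge0,
\end{aligned}\tag{5}$$

with variables only for pairs of finite cost. For a large supply, $g_{ij}$ counts half cars.

**Theorem 11.** *Under (Y), a feasible dispatching of cost at most $c_x(\mathcal D^*)+3c_y(\mathcal D^*)$ can be computed in polynomial time. In particular, it is a 3-approximation.*

**Proof:** The dispatching $\mathcal D^*$ gives a solution of (5) with value $c_x(\mathcal D^*)+3c_y(\mathcal D^*)$. Let $g$ be an integral optimal solution. Denote the two double sums in its objective by $R_x$ and $R_y$. The actual transport cost of $g$ is $R_x+R_y/2$, so it suffices to round $g$ at an extra cost of at most $R_y$.

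Let $O$ be the set of edges $ij$ with $i$ large and $g_{ij}$ odd. Its total length $r(O)$ is at most $R_y$. Every supply has even degree in $O$. Partition $O$ into cycles and paths, such that each demand of odd degree is the end of exactly one path and there are no other ends. Each part has an even number of edges.

On each part $P$, we change $g$ alternately by $+1$ and $-1$. There are two directions in which to do this. Either one makes the entries on $P$ even and nonnegative. It preserves all totals, except that one end of a path gains a unit and the other end loses a unit. Call an end $j$ *full* if $\sum_ig_{ij}=u_j$. We distinguish three cases.

1. $P$ is a cycle. Choose the cheaper direction. The two cost changes sum to zero, so the cost does not increase.
2. $P$ is a path with an end that is not full. Let that end gain the unit. Its capacity is respected, and the cost increases by at most $r(P)/2$.
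3. $P$ is a path with two full ends. Each end has even capacity and receives an odd number of half cars. Hence it also receives a small car and has type $t_z$. Choose the cheaper direction, and redispose one small car from the gaining end to the losing end. Both totals are restored. By (Y), the cost increases by at most $r(P)$.

Different paths have different ends, so these operations do not interfere. Halving the entries of the large supplies now gives a feasible dispatching. The extra cost is at most $r(O)\le R_y$. □

The two algorithms lose on different parts of the optimum, so we run both.

**Algorithm 1** Combined Dispatching

1. Compute a minimum-weight plan in $G(I^+)$.
2. Assign its bundles optimally and remove the dummy cars. Call the result $\mathcal D_1$.
3. Solve (5) and round the solution as in Theorem 11. Call the result $\mathcal D_2$.
4. Return the cheaper of $\mathcal D_1$ and $\mathcal D_2$.

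**Theorem 12.** *Under (X) and (Y), and in particular on metric instances, Algorithm 1 computes in polynomial time a feasible dispatching $\mathcal D$ with*

$$c(\mathcal D)\le c(\mathcal D^*)+\min\{c_x(\mathcal D^*),\,2c_y(\mathcal D^*)\}\le\tfrac53\,c(\mathcal D^*).$$

**Proof:** Theorems 10 and 11 give the first inequality. For the second, bound the minimum by the weighted average

$$\tfrac23\,c_x(\mathcal D^*)+\tfrac13\cdot2c_y(\mathcal D^*)=\tfrac23\,c(\mathcal D^*).\qquad\square$$

No ratio below 3 can be proved against the LP bound used in [4], even on metric instances. On a line, put a demand for one car of type $t_z$ and one small car at each of the points $-1$ and $1$. Put one large car at $0$. The LP splits the large car and pays 1, while every feasible dispatching costs 3.

## 5. Concluding Remarks

Unless P = NP, the best constant ratio under (X) alone is exactly 2. We have not determined the best ratio in the other two settings. Under (Y) alone it lies between 2 and 3, and under both conditions it lies between $1+\varepsilon_0$ and $5/3$. The algorithms have not been tested on application data.
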